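# When Dangling Nodes Replace Damping: Sharp Thresholds for MultiRank on Sparse Multi-Relational Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MultiRank co-ranks the objects and relations of multi-relational data by solving tensor equations that have no damping factor. Its algorithm has nevertheless been observed to converge quickly on very sparse data. This paper determines when sparsity alone makes the co-ranking well defined. We consider data on $m$ objects without self-links, with the uniform rule for dangling nodes. Each object has links in at most a fraction $\theta$ of the relations, and has in- and out-degree at most $m^\gamma$, where $1/(k+1)<\gamma<1/k$ for an integer $k\ge1$. We find explicit constants $\theta_1=1/4$, $\theta_2\approx0.497$, $\theta_3\approx0.611,\dots$, increasing to $1$, and prove that (i) for $\theta<\theta_k$ and large $m$, the solution is unique and the algorithm reaches accuracy $\epsilon$ from any start in $O(\log(m/\epsilon))$ iterations; (ii) for $\theta>\theta_k$, there are arbitrarily large symmetric integer tensors in this class with two solutions a constant distance apart; and (iii) for $\theta>\theta_k$, finding a pair with residual at most $m^{-3}$ is PPAD-hard on this class.

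**Categories and Subject Descriptors:** H.3.3 [Information Systems]: Information Search and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** Co-ranking, transition probability tensors, dangling nodes, uniqueness threshold, PPAD

## 1. INTRODUCTION

Link analysis scores an object by the long-run frequency with which a random surfer visits it. In PageRank [12], a damping factor makes this frequency unique and easy to compute. MultiRank, introduced by Ng, Li and Ye [11], treats data with many types of link, such as citations between authors on different topics. The scores of the relations steer the surfer, and the scores of the objects determine those of the relations. The resulting equations are nonlinear and undamped.

The analysis in [11] assumes irreducibility. For uniqueness it adds a Jacobian condition, and the authors ask which properties of the data would guarantee that condition. Their experiments lie in a very different regime. An irreducible data tensor with 10305 objects and 617 relations needs more than six million nonzero entries, and their citation tensor has 39851. Yet the algorithm converged in twelve iterations, and every initial vector they tried gave the same answer.

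In this paper we ask whether MultiRank can be well posed *because* the data are sparse, and exactly how sparse they must be. The starting point is a pair of conventions in [11]. A surfer who has no link in the chosen relation jumps to a uniform object. A pair of objects with no link between them votes for a uniform relation. These rules reinforce each other. Uniform votes cause jumps, and a surfer who has just jumped is unlikely to be linked to another surfer, which causes more uniform votes. The equations thus generate their own damping. Its strength depends on how many links a surfer must follow before it can reach a dense part of the data. That number is an integer, so the threshold is a staircase.

Our contributions concern data without self-links, in which every object has links in at most a fraction $\theta$ of the relations. Write $\Delta$ for the maximum degree. (i) We give an explicit finite-size condition for uniqueness and global linear convergence, valid for arbitrary weights. It holds for large $m$ whenever $\theta<\theta_k$ and $\Delta=o(m^{1/k})$ (Theorem 1). (ii) We show that uniqueness can fail for every $\theta>\theta_k$, already with $\Delta\le6m^{1/(k+1)}$ (Theorem 2). (iii) We show that approximating any solution is PPAD-hard for every $\theta>\theta_k$ and every degree bound $m^\gamma$ with $\gamma>1/(k+1)$ (Theorem 3). Thus uniqueness and tractability have the same worst-case threshold, unless PPAD is solvable in polynomial time.

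Section 2 fixes notation. Section 3 describes the hidden damping and defines the thresholds, and Section 4 proves the three theorems. Section 5 discusses earlier work, Section 6 gives numerical values, and Section 7 concludes.

## 2. PRELIMINARY

Let $\mathcal A=(a_{i,l,j})$ be a nonnegative $m\times m\times n$ tensor, where $a_{i,l,j}$ is the weight of the link from object $l$ to object $i$ in relation $j$. As in [11], put
$$o_{i,l,j}=\frac{a_{i,l,j}}{\sum_{i'}a_{i',l,j}},\qquad r_{i,l,j}=\frac{a_{i,l,j}}{\sum_{j'}a_{i,l,j'}},$$
with the values $1/m$ and $1/n$, respectively, when the denominator is zero. Define
$$(\mathcal O\mathbf{xy})_i=\sum_{l,j}o_{i,l,j}x_ly_j,\qquad(\mathcal R\mathbf{xx}')_j=\sum_{i,l}r_{i,l,j}x_ix'_l .$$
Let $\Omega_m$ and $\Omega_n$ be the probability simplices, with uniform vectors $\mathbf u$ and $\mathbf v$. The norm $\|\cdot\|$ is the $\ell_1$ norm. A *solution* is a pair in $\Omega_m\times\Omega_n$ with
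$$\mathcal O\mathbf{xy}=\mathbf x,\qquad\mathcal R\mathbf x^2=\mathbf y.\tag{1}$$
One exists by Brouwer's theorem. The *residual* of a pair is $\|\mathcal O\mathbf{xy}-\mathbf x\|+\|\mathcal R\mathbf x^2-\mathbf y\|$. The MultiRank algorithm starts from any $(\mathbf x_0,\mathbf y_0)\in\Omega_m\times\Omega_n$ and computes
$$\mathbf x_t=\mathcal O\mathbf x_{t-1}\mathbf y_{t-1},\qquad\mathbf y_t=\mathcal R\mathbf x_t^2\qquad(t\ge1).\tag{2}$$

**DEFINITION 1.** *Object $l$ is active in relation $j$ if $a_{i,l,j}>0$ for some $i$. The breadth of $\mathcal A$ is the largest fraction of the relations in which one object is active. The pair $(i,l)$ is linked if $a_{i,l,j}>0$ for some $j$. The degree $\Delta$ is the largest number of linked pairs with a given first entry or a given second entry. We write $D=\Delta+1$.*

We call $\mathcal A$ *symmetric* if $a_{i,l,j}=a_{l,i,j}$. Throughout, $\mathcal A$ has no *self-links*, that is, $a_{i,i,j}=0$. The experiments in [11] impose the same rule, and it cannot simply be dropped. If the only link leaving $i$ is a self-link in relation $j$, then the unit vectors $(\mathbf e_i,\mathbf e_j)$ solve (1).

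Let $P_j=(o_{i,l,j})_{i,l}$ and $P(\mathbf y)=\sum_jy_jP_j$, so that $\mathcal O\mathbf{xy}=P(\mathbf y)\mathbf x$. Stochastic matrices are column-stochastic. If such a matrix satisfies $Q\ge h\mathbf u\mathbf 1^T$ with $h>0$, it contracts zero-sum vectors by the factor $1-h$. It then has a unique stationary vector $\boldsymbol\pi$, and
$$\|\mathbf x-\boldsymbol\pi\|\le\|Q\mathbf x-\mathbf x\|/h\qquad(\mathbf x\in\Omega_m).\tag{3}$$
We also use the bound $\|\mathcal R\mathbf x^2-\mathcal R\mathbf x'^2\|\le2\|\mathbf x-\mathbf x'\|$ on $\Omega_m$.

## 3. THE PROPOSED FRAMEWORK

### 3.1 Hidden Damping

Let
$$E(\mathbf x)=\sum_{(i,l)\text{ linked}}x_ix_l$$
be the probability that two independent samples from $\mathbf x$ are linked. As there are no self-links,
$$1-E(\mathbf x)\ge\sum_ix_i^2\ge1/m.\tag{4}$$

Call a stochastic matrix *spreading* if its row sums are at most $D$. Such a matrix increases $\|\cdot\|_\infty$ by a factor of at most $D$. Each $P_j$ is spreading, since its entries at unlinked pairs are at most $1/m$.

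**LEMMA 1.** *Suppose the breadth is at most $\theta\in(0,1)$. Let $\mathbf x\in\Omega_m$, $\mathbf y=\mathcal R\mathbf x^2$ and $\theta+(1-\theta)E(\mathbf x)\le s<1$. Then $\mathbf y\ge(1-E(\mathbf x))\mathbf v$, the relations in which any given object is inactive have total $\mathbf y$-weight at least $1-s$, and*
$$P(\mathbf y)=(1-s)\mathbf u\mathbf 1^T+sS\quad\text{with }S\text{ spreading}.\tag{5}$$

PROOF. The unlinked pairs contribute $(1-E(\mathbf x))\mathbf v$ to $\mathbf y$. Each object is inactive in at least $(1-\theta)n$ relations, whose weight is therefore at least $(1-\theta)(1-E(\mathbf x))\ge1-s$. Hence all entries of $P(\mathbf y)$ are at least $(1-s)/m$, and (5) defines a stochastic matrix $S$. At an unlinked pair the entry of $P(\mathbf y)$ is at most $1/m$, so that of $S$ is too. Each row of $S$ therefore sums to at most $\Delta+1$. □

**LEMMA 2.** *Let $\mathbf x=Q_1\cdots Q_r\mathbf x'$, where $r\ge1$, $\mathbf x'\in\Omega_m$, and each $Q_i$ has the form (5) with the same $s$. Then*
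$$\mathbf x=(1-s^r)\mathbf z+s^r\mathbf w,\qquad\mathbf z,\mathbf w\in\Omega_m,\qquad\|\mathbf z\|_\infty\le D^{r-1}/m.$$
*If $r=k$ and $D^k\le\delta m$, then every set of at most $\Delta$ objects has $\mathbf x$-mass at most $s^k+\delta$, and*
$$1-E(\mathbf x)\ge(1-\delta)(1-s^{2k}).\tag{6}$$

PROOF. Expanding the product gives
$$\mathbf x=(1-s)\sum_{i=0}^{r-1}s^iS_1\cdots S_i\mathbf u+s^rS_1\cdots S_r\mathbf x',$$
which proves the first claim. For $r=k$, a set of at most $\Delta$ objects has $\mathbf z$-mass at most $\delta$, which proves the second. Of two independent samples from the mixture, at least one comes from $\mathbf z$ with probability $1-s^{2k}$. In that case they are linked with probability at most $\delta$. This gives (6). □

### 3.2 The Thresholds

For $k\ge1$ and $0<s<1$, put
$$G_k(s)=1+s+\dots+s^{2k-1},\qquad\Lambda_k(s)=ks^{k-1}+\frac{s^k}{1-s},\qquad\Phi_k(s)=2s^k\Lambda_k(s).$$
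The function $\Phi_k$ increases strictly from $0$ to $\infty$.

**DEFINITION 2.** *Let $\sigma_k\in(0,1)$ be the root of $\Phi_k(s)=1$, and let $\theta_k=1-1/G_k(\sigma_k)$.*

For example, $\Phi_1(s)=2s/(1-s)$, so $\sigma_1=1/3$ and $\theta_1=1/4$.

Informally, $s$ is the probability of following a link. Two surfers are likely to be linked only if both have followed at least $k$ links since their last jumps. In the worst case this gives $s=\theta+(1-\theta)s^{2k}$, or $(1-\theta)G_k(s)=1$. The number $\Phi_k(s)$ is the largest factor by which a small change in the relation scores can return through such pairs. Section 4 makes this precise.

**LEMMA 3.** *The sequence $\theta_k$ is strictly increasing, and $1-\theta_k\sim(\ln k)/(2k)$.*

PROOF. Since $k+s/(1-s)\ge1/(1-s)$, we have $\Phi_{k+1}(s)/\Phi_k(s)\le s^2(2-s)<1$. Thus $\sigma_k$ increases, and so does $G_k(\sigma_k)$. The equation
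$$2\sigma_k^{2k-1}\Big(k+\frac{\sigma_k}{1-\sigma_k}\Big)=1$$
gives $\sigma_k^{2k-1}\le1/(2k)$, and hence $k(1-\sigma_k)\to\infty$. Substituting back gives $\sigma_k^{2k-1}\sim1/(2k)$, so $1-\sigma_k\sim(\ln k)/(2k)$. Finally, $1-\theta_k=(1-\sigma_k)/(1-\sigma_k^{2k})$. □

## 4. THEORETICAL ANALYSIS

### 4.1 Uniqueness and Convergence

**THEOREM 1.** *Let $k\ge1$ and $\theta,\delta,s\in(0,1)$ satisfy*
$$(1-\theta)(1-\delta)G_k(s)>1,\qquad2(s^k+\delta)\Lambda_k(s)+4(k-1)\delta<1.\tag{7}$$
*Suppose $\mathcal A$ has no self-links, has breadth at most $\theta$, and satisfies $(\Delta+1)^k\le\delta m$. Then (1) has exactly one solution $(\bar{\mathbf x},\bar{\mathbf y})$, and it is positive. From any initial vectors, and for $0<\epsilon<1$,*
$$\|\mathbf x_t-\bar{\mathbf x}\|+\|\mathbf y_t-\bar{\mathbf y}\|\le\epsilon\qquad\text{for all }t\ge C\log(m/\epsilon),$$
*where $C$ depends only on $k,\theta,\delta,s$. For every $\theta\in(0,\theta_k)$ there are $\delta$ and $s$ satisfying (7).*

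PROOF. For the last statement, take $s$ slightly below $\sigma_k$ and then take $\delta$ small. For the rest, we show that the damping builds up and that it then makes any two runs merge.

*Step 1: the damping builds up.* For $t\ge1$ let $s_t=\theta+(1-\theta)E(\mathbf x_t)$, and put $\lambda=(1-\theta)(1-\delta)G_k(s)>1$. Let $t>k$, and suppose that $s_{t-1},\dots,s_{t-k}\le s'$ for some $s'\in[s,1)$. Since $\mathbf x_t=P(\mathbf y_{t-1})\cdots P(\mathbf y_{t-k})\mathbf x_{t-k}$, Lemmas 1 and 2 give
$$1-s_t\ge(1-\theta)(1-\delta)(1-s')G_k(s')\ge\lambda(1-s').$$
Starting from (4), induction on $b\ge0$ yields
$$1-s_t\ge\min\{1-s,\ \lambda^b(1-\theta)/m\}\qquad(t>bk).$$
So there is $T=O(\log m)$ with $T>k$ such that every run has $s_t\le s$ for all $t\ge T-k$. For $t\ge T$, Lemma 2 then applies to $\mathbf x_t$ with this $s$ and any $1\le r\le k$.

*Step 2: two bounds for $\mathcal R$.* Take two runs $(\mathbf x_t,\mathbf y_t)$ and $(\mathbf x_t',\mathbf y_t')$. Put $\mathbf d_t=\mathbf x_t-\mathbf x_t'$, $b_t=\|\mathbf y_t-\mathbf y_t'\|$ and $\eta=s^k+\delta$. Then $\mathbf y_t-\mathbf y'_t=L_t\mathbf d_t$, where $L_t\mathbf d=\mathcal R\mathbf d\mathbf x_t+\mathcal R\mathbf x_t'\mathbf d$. We claim that for $t\ge T$ and every zero-sum $\mathbf d$,
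$$\|L_t\mathbf d\|\le2\eta\|\mathbf d\|,\qquad\|L_t\mathbf d\|\le4\Delta\|\mathbf d\|_\infty.\tag{8}$$

By Lemma 2, the probability vector $\mathcal R\mathbf e_i\mathbf x_t$ is at least $(1-\eta)\mathbf v$. Thus
$$\mathcal R\mathbf d\mathbf x_t=\sum_id_i\big(\mathcal R\mathbf e_i\mathbf x_t-(1-\eta)\mathbf v\big)$$
has norm at most $\eta\|\mathbf d\|$. We can also write
$$\mathcal R\mathbf d\mathbf x_t=\sum_{(i,l)\text{ linked}}d_i(\mathbf x_t)_l\,(\mathcal R\mathbf e_i\mathbf e_l-\mathbf v),$$
which has norm at most $2\Delta\|\mathbf d\|_\infty$. The term $\mathcal R\mathbf x_t'\mathbf d$ obeys the same two bounds, and (8) follows.

*Step 3: the runs merge.* For $t\ge T$, (5) gives
$$\mathbf d_{t+1}=sS_t\mathbf d_t+\mathbf f_t,\qquad\mathbf f_t=P(\mathbf y_t-\mathbf y_t')\mathbf x_t'.$$
The vector $\mathbf f_t$ has zero sum and norm at most $b_t$. Iterating,
$$\mathbf d_t=\sum_{r=0}^{t-T-1}s^rS_{t-1}\cdots S_{t-r}\mathbf f_{t-1-r}+s^{t-T}S_{t-1}\cdots S_T\mathbf d_T.\tag{9}$$
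We apply $L_t$ to each term. Write $\tau=t-1-r$. If $r\ge k-1$, the first bound in (8) shows that term $r$ contributes at most $2\eta s^rb_\tau$.

If $r\le k-2$, use Lemma 2 to split
$$\mathbf x'_\tau=(1-s^{k-1-r})\mathbf z+s^{k-1-r}\mathbf w,\qquad\|\mathbf z\|_\infty\le D^{k-2-r}/m.$$
This splits $\mathbf f_\tau$ into two zero-sum parts. The part coming from $\mathbf w$ contributes at most $2\eta s^{k-1}b_\tau$. For the other part, all the matrices $P_j$ and $S_i$ are spreading, so
$$\|S_{t-1}\cdots S_{t-r}P(\mathbf y_\tau-\mathbf y'_\tau)\mathbf z\|_\infty\le b_\tau D^{k-1}/m.$$
By the second bound in (8), it contributes at most $4\delta b_\tau$. Altogether,
$$b_t\le\sum_{r=0}^{t-T-1}\mu_rb_{t-1-r}+4\eta s^{t-T},\qquad
\mu_r=\begin{cases}2\eta s^{k-1}+4\delta,&r\le k-2,\\2\eta s^r,&r\ge k-1.\end{cases}$$

Now $\sum_{r\ge0}\mu_r=2\eta\Lambda_k(s)+4(k-1)\delta<1$. Choose $\rho\in(s,1)$ with
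$$\Theta=\sum_{r\ge0}\mu_r\rho^{-r-1}<1.\tag{10}$$
Induction gives $b_t\le C_1\rho^{t-T}$ with $C_1=4\eta/(1-\Theta)$. Then (9) gives $\|\mathbf d_t\|\le(2+C_1/(\rho-s))\rho^{t-T}$.

A solution is a constant run. Taking one or both runs to be solutions proves convergence and uniqueness. Positivity follows from Lemma 1 and (4). □

The same estimates show what MultiRank measures on sparse data. Let $\mathbf x^\circ$ be the stationary vector of $P(\mathbf v)$. This is a linear PageRank in which all relations count equally, and each object teleports with probability equal to its fraction of inactive relations.

**COROLLARY 1.** *Under the hypotheses of Theorem 1,*
$$\|\bar{\mathbf y}-\mathbf v\|\le2(s^{2k}+\delta),\qquad\|\bar{\mathbf x}-\mathbf x^\circ\|\le\frac{2(s^{2k}+\delta)}{1-\theta}.$$
*For tensors without self-links, with breadth at most a fixed $\theta<1$ and $\Delta=m^{o(1)}$, the solution is unique for large $m$, and both distances tend to $0$.*

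PROOF. By Lemma 1 and (6), $\|\bar{\mathbf y}-\mathbf v\|\le2E(\bar{\mathbf x})\le2(s^{2k}+\delta)$. Also $P(\mathbf v)\ge(1-\theta)\mathbf u\mathbf 1^T$ and $\|P(\mathbf v)\bar{\mathbf x}-\bar{\mathbf x}\|\le\|\bar{\mathbf y}-\mathbf v\|$, so (3) gives the second bound. If $\Delta=m^{o(1)}$, Lemma 3 allows any large fixed $k$ and any small fixed $\delta$. Condition (7) forces $s^{2k}<1/(2k)$, so both limits are zero. □

### 4.2 A Family of Extremal Tensors

We now build tensors that funnel the surfer into a dense core in exactly $k$ steps. Fix $k$ and a rational $\theta$ with $\theta_k<\theta<1-1/(2k)$. This interval is nonempty, and its rational points come arbitrarily close to $\theta_k$. Let $\sigma\in(0,1)$ solve $(1-\theta)G_k(\sigma)=1$, and put $\bar s=(1+\sigma)/2$. Then $\sigma>\sigma_k$, so
$$\Phi_k(\sigma)>1.\tag{11}$$
In the rest of Section 4, constants implied by $O(\cdot)$ depend only on $k$ and $\theta$.

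The construction takes a rational $K\times K$ matrix $M$ with entries in $[0,1/2]$, an integer $n$ such that $\theta n$ is an integer greater than $K$, and an even integer $q\ge4$. Pair off the *letters* $1,\dots,q$, and write $\bar p$ for the partner of $p$.

*Relations.* The first $\theta n$ relations are *main* and the others are *spare*. Relation $c\in\{1,\dots,K\}$ has colour $c$. The remaining main relations are *neutral*.

*Objects.* A main object is a triple $(r,c,\omega)$. It has a level $r\in\{0,\dots,k\}$, a colour $c\in\{0,\dots,K\}$, and a word $\omega$ of $k+1-r$ letters. At level $0$ only colour $0$ is present. Level $k$ is the *core*. For each spare relation we add two further objects, joined by one link in that relation, so that no relation is empty. Then
$$q^{k+1}\le m\le q^{k+1}+4nq^k.$$

*Heavy links.* Each main relation $j$ sends a main object $l$ to a successor $\psi_j(l)$. Below the core, the level rises by one and the first letter is deleted. In the core, the single letter $p$ becomes $\bar p$. In both cases the colour is unchanged if $j$ is neutral, and becomes the colour of $j$ otherwise.

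Put $H=2(K+1)q^2$. In relation $j$, join $l$ and $\psi_j(l)$ by an undirected link of weight

- $H^{r+1}$, if $l$ has level $r<k$;
- $H^{k+1}$, if $l$ is in the core and its colour changes;
- $H^{k+2}$, if $l$ is in the core and its colour does not change.

In the last case $\psi_j(\psi_j(l))=l$, and the link is counted once.

*Light links.* Extend $M$ by $M_{c,0}=1$ for $c\ge1$. Join the core objects $(k,c,p)$ and $(k,c',p')$ whenever $p'\notin\{p,\bar p\}$, with total weight $1$ divided as follows. Relation $c$ receives $M_{c,c'}$ if $c\ge1$. Relation $c'$ receives $M_{c',c}$ if $c'\ge1$. These amounts are added if $c=c'$. The neutral relations share the remainder equally.

The tensor is symmetric, has no self-links, and has breadth $\theta$. Multiplying by a common denominator makes its entries integers without changing $\mathcal O$ or $\mathcal R$. An object has at most $(K+1)q$ neighbours one level below it. It has at most $K+1$ other neighbours if it is below the core, and at most $(K+1)(q-1)$ if it is in the core. Hence
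$$D\le2(K+1)q.\tag{12}$$
In relation $j$, the link from $l$ to $\psi_j(l)$ is at least $H$ times as heavy as any other link at $l$. Since $\Delta/H\le1/q$,
$$\|P_j\mathbf e_l-\mathbf e_{\psi_j(l)}\|\le2/q\qquad\text{for main }l\text{ and }j.\tag{13}$$

For $\mathbf y\in\Omega_n$, let $s=s(\mathbf y)$ be the total weight of the main relations. Let $\beta_c=y_c$ for $1\le c\le K$, and let $\beta=\sum_c\beta_c\le s$. For $s<1$ define
$$w_0=(1-s)\sum_{r\ge k}(s-\beta)^r,\qquad\varphi=(1-s)\sum_{r\ge k}\sum_{i=0}^{r-1}s^i(s-\beta)^{r-1-i},$$
$$\Gamma_c=2\varphi\Big(w_0+\varphi\sum_{c'=1}^KM_{c,c'}\beta_{c'}\Big).$$
The functions $w_0$ and $\varphi$ are continuous on $0\le\beta\le s<1$. In $\beta$, the first is strictly decreasing and the second is nonincreasing. Summing the series gives
$$w_0+\beta\varphi=s^k,\qquad\varphi\ge(1-s)s^{k-1},\qquad(w_0,\varphi)\big|_{\beta=0}=(s^k,\Lambda_k(s)).\tag{14}$$

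Let $Y$ be the set of $\mathbf y\in\Omega_n$ that give weight at least $1-\bar s$ to the inactive relations of every object. For $\mathbf y\in Y$ we have $P(\mathbf y)\ge(1-\bar s)\mathbf u\mathbf 1^T$. So $P(\mathbf y)$ has a unique stationary vector $\boldsymbol\pi(\mathbf y)$, which is continuous in $\mathbf y$. Put $F(\mathbf y)=\mathcal R\boldsymbol\pi(\mathbf y)^2$. Each fixed point of $F$ gives a solution of (1).

**LEMMA 4.** *Uniformly for $\mathbf y\in Y$ and $1\le c\le K$,*
$$s(F(\mathbf y))-s=(1-s)\big(1-(1-\theta)G_k(s)\big)+O(n/q),\tag{15}$$
$$F(\mathbf y)_c-\beta_c=\frac{1-s^{2k}}n+\beta_c(\Gamma_c-1)+O(n/q).\tag{16}$$

PROOF. Consider an auxiliary chain on the main objects. For each main $j$, it moves from $l$ to $\psi_j(l)$ with probability $y_j$. With probability $1-s$, it restarts from the uniform distribution $\mathbf u_0$ on level $0$. Let $\mathbf x^*$ be its stationary vector. By (13) and $\|\mathbf u-\mathbf u_0\|\le8n/q$, we have $\|P(\mathbf y)\mathbf x^*-\mathbf x^*\|=O(n/q)$. By (3), $\|\boldsymbol\pi(\mathbf y)-\mathbf x^*\|=O(n/q)$. It therefore suffices to evaluate $\mathcal R(\mathbf x^*)^2$.

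In stationarity, the chain has made $r$ moves since its last restart with probability $(1-s)s^r$. It is in the core when $r\ge k$, so the core has mass $s^k$. Its colour is that of the last coloured relation used since the restart, or $0$ if there was none. Thus colour $0$ has core mass $w_0$. Summing over the position of the last coloured move shows that colour $c\ge1$ has core mass $w_c=\beta_c\varphi$. The last letter of the word is uniform and independent of the level and colour.

Draw two independent objects from $\mathbf x^*$. With probability $2/q$, their last letters are equal or partners. Outside this event they are not joined by a heavy link, and they are linked exactly when both lie in the core. Up to $O(1/q)$, the main relations therefore receive $s^{2k}+\theta(1-s^{2k})$ in total, and relation $c$ receives
$$\frac{1-s^{2k}}n+2w_c\sum_{c'=0}^KM_{c,c'}w_{c'}=\frac{1-s^{2k}}n+\beta_c\Gamma_c.$$
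These are (15) and (16). □

### 4.3 Non-Uniqueness

We use the Poincaré–Miranda theorem [8]. It states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$th component is nonnegative on the lower $i$th face and nonpositive on the upper $i$th face.

**THEOREM 2.** *For every $k\ge1$ and $\theta>\theta_k$ there are $\kappa>0$ and $n$ with the following property. For infinitely many $m$, there is a symmetric $m\times m\times n$ nonnegative integer tensor without self-links, of breadth at most $\theta$ and degree at most $6m^{1/(k+1)}$, that has two solutions with*
$$\|\mathbf x-\mathbf x'\|\ge\kappa,\qquad\|\mathbf y-\mathbf y'\|\ge\kappa.$$

PROOF. Decrease $\theta$ if necessary so that Section 4.2 applies. Take $K=2$ and $M=I/2$. The degree bound follows from (12), and $\Gamma_c=\varphi(2w_0+\varphi\beta_c)$.

First set $s=\sigma$ and $\beta_2=0$. By (14), $\Gamma_1=\varphi(w_0+\sigma^k)$. As $\beta_1$ goes from $0$ to $\sigma$, this decreases strictly from $\Phi_k(\sigma)>1$ to $\sigma^{2k-1}<1$. Let $\beta^*\in(0,\sigma)$ be the point where $\Gamma_1=1$. At that point $\Gamma_2=1-\varphi^2\beta^*<1$.

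By continuity, we can choose first $e\in(0,\beta^*/2)$ and then $e'\in(0,\beta^*/4)$ so small that the box
$$B=[\sigma-e',\sigma+e']\times[\beta^*-e,\beta^*+e]\times[0,e']$$
in the variables $(s,\beta_1,\beta_2)$ has the following properties. Throughout $B$ we have $\beta<s\le\bar s$ and $\Gamma_2<1$. On the lower $\beta_1$-face $\Gamma_1>1$, and on the upper one $\Gamma_1<1$. The box does not depend on $n$ or $q$.

Identify a point of $B$ with the vector $\mathbf y$ that has these parameters and is constant on the neutral relations and on the spare relations. For large $n$, this vector lies in $Y$. Its image $F(\mathbf y)$ is also constant on these two sets. Indeed, the neutral slices are identical, and the spare relations can be permuted together with their objects. So $F(\mathbf y)=\mathbf y$ exactly when the three left sides of (15) and (16) vanish.

The main term of (15) is positive for $s<\sigma$ and negative for $s>\sigma$. The term $\beta_1(\Gamma_1-1)$ is positive on the lower $\beta_1$-face and negative on the upper one. The term $\beta_2(\Gamma_2-1)$ is negative on the face $\beta_2=e'$. These five signs are strict on compact faces. They therefore survive the errors $O(1/n+n/q)$ when we fix a large $n$ and take any sufficiently large even $q$. On the remaining face $\beta_2=0$, we have $F(\mathbf y)_2-\beta_2\ge0$ automatically.

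The Poincaré–Miranda theorem gives a solution with $y_1>\beta^*/2$ and $y_2<\beta^*/4$. Exchanging colours $1$ and $2$ is a symmetry of the tensor, and it gives a second solution with $\|\mathbf y-\mathbf y'\|\ge\beta^*/2$. Since $\|\mathbf y-\mathbf y'\|\le2\|\mathbf x-\mathbf x'\|$, we can take $\kappa=\beta^*/4$. □

### 4.4 Computational Hardness

Chen, Deng and Teng [3] proved that the following problem is PPAD-complete. Given rational $N\times N$ payoff matrices $U,V$ with entries in $[0,1]$, find a pair of mixed strategies from which neither player can gain more than $1/N$ by deviating.

**THEOREM 3.** *Fix $k\ge1$, $\theta>\theta_k$ and $\gamma>1/(k+1)$. It is PPAD-hard to find a pair in $\Omega_m\times\Omega_n$ with residual at most $m^{-3}$, given a symmetric nonnegative integer tensor without self-links, of breadth at most $\theta$ and degree at most $m^\gamma$.*

PROOF. Again assume that $\theta$ is as in Section 4.2. Given $U$ and $V$, let $J$ be the all-ones matrix and set
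$$K=2N,\qquad M=\frac14\begin{pmatrix}0&U+J\\(V+J)^T&0\end{pmatrix}.$$
Take $n=C_2K^2$ and $q=2n^{C_3}$, where $C_2$ and $C_3$ are sufficiently large integer constants and $\theta C_2$ is an integer. The tensor can be built in polynomial time. By (12), its degree is at most $m^\gamma$. Also $\delta:=D^k/m\le(2n)^k/q$, and both $\delta$ and $n^2/q$ are as small as we wish.

Let $(\mathbf x,\mathbf y)$ have residual at most $m^{-3}$, and put $\hat{\mathbf y}=\mathcal R\mathbf x^2$.

*Step 1: $\hat{\mathbf y}$ is almost fixed by $F$.* Let $h=(1-\theta)(1-E(\mathbf x))$, which is at least $(1-\theta)/m$ by (4). Lemma 1 applies to $\hat{\mathbf y}$ with $s=1-h$. Let $\hat{\mathbf x}$ be the stationary vector of $P(\hat{\mathbf y})$. Since $\|P(\hat{\mathbf y})\mathbf x-\mathbf x\|\le m^{-3}$, (3) gives $\|\mathbf x-\hat{\mathbf x}\|\le m^{-3}/h$.

Apply (6) to $\hat{\mathbf x}=P(\hat{\mathbf y})^k\hat{\mathbf x}$, and use $|E(\mathbf x)-E(\hat{\mathbf x})|\le2\|\mathbf x-\hat{\mathbf x}\|$. This gives
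$$h\ge(1-\theta)(1-\delta)\,h\,G_k(1-h)-2m^{-3}/h.$$
Dividing by $h$, we obtain $(1-\theta)(1-\delta)G_k(1-h)\le1+O(1/m)$. But $(1-\theta)G_k(\bar s)$ is a constant greater than $1$, so $1-h\le\bar s$. By Lemma 1, $\hat{\mathbf y}\in Y$. Moreover,
$$\|F(\hat{\mathbf y})-\hat{\mathbf y}\|\le2\|\hat{\mathbf x}-\mathbf x\|=O(m^{-3}).$$

*Step 2: the colours are nearly in equilibrium.* Let $s,\beta_c,\Gamma_c$ be the parameters of $\hat{\mathbf y}$. Since $s\le\bar s$ and $G_k'\ge1$, (15) gives $|s-\sigma|=O(n/q)$. Since $n^2/q$ is small, (16) gives
$$0<\beta_c(1-\Gamma_c)<2/n\qquad(1\le c\le K).\tag{17}$$
In particular, $2\varphi w_0\le\Gamma_c<1$. By (11) and (14), however, $2\varphi w_0>1$ in a fixed neighbourhood of $(s,\beta)=(\sigma,0)$. So $\beta$ is bounded below by a positive constant. By (14), so is $\varphi$.

Let $\mathbf p=(\beta_1,\dots,\beta_K)/\beta$, which is computable from $\mathbf x$. We have $\Gamma_c=2\varphi w_0+2\varphi^2\beta(M\mathbf p)_c$. Writing $\nu=\max_c(M\mathbf p)_c$, we get from (17)
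$$2\varphi^2\beta\,(\nu-\mathbf p^TM\mathbf p)=\max_c\Gamma_c-\sum_cp_c\Gamma_c\le\sum_cp_c(1-\Gamma_c)\le\frac{2K}{n\beta}.$$
For large $C_2$, it follows that
$$\sum_cp_c\big(\nu-(M\mathbf p)_c\big)\le\frac1{22N}.\tag{18}$$

*Step 3: recovering the two strategies.* Write $\mathbf p=(\alpha\mathbf a,(1-\alpha)\mathbf b)$ with $\mathbf a,\mathbf b\in\Omega_N$. If $\alpha<1/4$, then $\nu>3/16$, while the last $N$ entries of $M\mathbf p$ are below $1/8$. The sum in (18) would then be at least $3/64>1/22$. The case $\alpha>3/4$ is excluded in the same way, so $\alpha(1-\alpha)\ge3/16$.

The first $N$ terms of (18) sum to at least
$$\frac{\alpha(1-\alpha)}4\Big(\max_i(U\mathbf b)_i-\mathbf a^TU\mathbf b\Big).$$
Thus the first player can gain at most $64/(66N)<1/N$. The last $N$ terms give the same bound for the second player. □

## 5. RELATED WORK

Ng, Li and Ye [11] introduced the equations, the algorithm and both dangling conventions. Their HAR model [10] extends the approach to hubs, authorities and query vectors. Theorem 1 supplies checkable properties of the data that give uniqueness, although it does not proceed by verifying their Jacobian condition. It also gives convergence of the whole sequence, with a rate.

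For the related equation $\mathcal P\mathbf x^2=\mathbf x$, Li and Ng [9] and Chang and Zhang [2] gave sufficient conditions for uniqueness. Non-uniqueness for stochastic tensors is also known [2, 6]. Gleich, Lim and Yu [6] proved uniqueness of third-order multilinear PageRank for damping factors below $1/2$. Fasino and Tudisco [4] developed higher-order ergodicity coefficients that refine such criteria. These coefficients measure one step over the whole simplex. In sparse data, a slice of $\mathcal O$ already has ergodicity coefficient $1$ when two objects link to disjoint sets in that relation. Our argument instead uses the region that the iteration enters and the number of steps since the last jump.

Uniform filling of empty columns appears in [6] as a way to handle sparse tensors efficiently. Wu, Benson and Gleich [16] observed that this correction can be substantial. They replaced it by a different rule and proved uniqueness under explicit damping. Tudisco, Arrigo and Gautier [14] obtained unique co-rankings on sparse multiplex networks by putting exponents into a different system of equations. We keep the original undamped equations. To our knowledge, no threshold in terms of breadth and degree has been given for them.

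Several ideas come from elsewhere. Following disagreements through a random recursion is familiar from the work surveyed by Aldous and Bandyopadhyay [1]. The link between competing populations and Nash equilibria behind (17) is classical [7]. The block matrix in Theorem 3 is a standard symmetrization going back to Gale, Kuhn and Tucker [5]. The coincidence of a uniqueness threshold with a computational threshold has a well-known precedent in the hard-core model [13, 15].

## 6. NUMERICAL VALUES

Table 1 lists the first thresholds. In each row, Theorem 1 applies for large $m$ when $\theta<\theta_k$, and Theorems 2 and 3 apply when $\theta>\theta_k$.

| degree at most $m^\gamma$ | $k$ | $\sigma_k$ | $\theta_k$ |
|---|---|---|---|
| $1/2<\gamma<1$ | 1 | 1/3 | 1/4 |
| $1/3<\gamma<1/2$ | 2 | 0.540 | 0.497 |
| $1/4<\gamma<1/3$ | 3 | 0.637 | 0.611 |
| $1/5<\gamma<1/4$ | 4 | 0.696 | 0.679 |
| $1/6<\gamma<1/5$ | 5 | 0.737 | 0.724 |

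*Table 1: The breadth thresholds. Decimals are rounded.*

Theorem 1 is also usable at practical sizes. For $k=1$, condition (7) becomes
$$(1-\theta)(1-\delta)(1+s)>1,\qquad3s+2\delta<1,$$
and (10) holds for every $\rho\in(3s+2\delta,1)$. The values $\theta=\delta=1/10$ and $s=1/4$ satisfy both inequalities. So a tensor without self-links has a unique MultiRank, reached from every start, whenever its breadth and $(\Delta+1)/m$ are both at most $1/10$.

For the dimensions of Experiments 1 and 2 in [11], this allows each author 61 concepts and 1029 neighbours in each direction. The reported numbers of nonzero entries show that the average author is active in fewer than 4 and fewer than 10 concepts, respectively. The maxima are not reported, so we have not verified the condition on those data. It can be checked in one pass over the nonzero entries.

## 7. CONCLUDING REMARKS

For data without self-links, the dangling conventions of MultiRank act as a damping mechanism. At degree exponents strictly between $1/(k+1)$ and $1/k$, they guarantee a unique and quickly computable co-ranking on large data below the breadth $\theta_k$. Above that breadth, there are instances with several solutions, and approximation is PPAD-hard. Three questions remain open.

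(i) We have not settled the critical value $\theta=\theta_k$, or the exact transition when $\Delta^k/m$ tends to a positive constant.

(ii) The extremal tensors use unequal weights. Unweighted symmetric data may have higher thresholds.

(iii) At subpolynomial degrees and breadth bounded away from $1$, Corollary 1 shows that the feedback from relations to objects vanishes in the $\ell_1$ norm. It would be useful to know when this feedback still changes the order of the top-ranked objects.
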